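# Exact Limits of Seed-by-Seed Reproducibility for Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models trained on disjoint datasets can turn the same noise seed into similar samples. Existing theory quantifies this effect for linear denoisers, or for regular densities in fixed dimension. We determine it for the exact minimizer of empirical score matching, for every data distribution on the unit sphere of any dimension. Let $D(\ell)$ be the denoising error that remains once a Gaussian channel has delivered $\ell$ nats about a data point. Two models, each trained on $n$ points, map a common seed to outputs whose mean squared distance is asymptotically $2D(\log n)$. We also identify the mean and variance of the output at a typical seed. A smoothly stopped flow estimates the population noise-to-data map with risk asymptotically at most $D(\log n)$, and we prove a matching lower bound for all estimators. In particular, the minimax risk in dimension $d$ is $n^{-2/d}+o(1)$. All remainders are uniform in the distribution and the dimension.

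## 1 Introduction

Diffusion models generate data by gradually denoising a Gaussian vector. When the denoising follows the probability flow ODE (Song et al., 2021), the sample is a deterministic function of the initial seed. A data distribution $P$ therefore defines a noise-to-data map $T_P$, also known as the heat flow map of Kim and Milman (2012). A trained model is an estimate of this map. Two empirical findings make its accuracy a natural statistical question.

- *Reproducibility.* With enough data, models trained on disjoint datasets produce nearly the same image from the same seed (Kadkhodaie et al., 2024; Zhang et al., 2024).
- *Memorization.* With less data, each model returns its own training images, and the two outputs differ (Kadkhodaie et al., 2024).

**Existing theory and its limits.** Most statistical guarantees concern the distribution of the generated sample. They cannot describe reproducibility, because two maps can have the same output distribution and disagree at every seed.

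### 1.1 Seed-by-seed guarantees

Three lines of work come closest to the question. Wang, Zavatone-Veth and Pehlevan (2026) use random matrix theory to compute the variability of the sampling map across datasets when the denoiser is linear. Mena, Kuchibhotla and Wasserman (2025) derive estimation rates for flow maps between smooth densities in fixed dimension. Biroli, Bonnaire, de Bortoli and Mézard (2024) study the exact empirical score in high dimension. By methods of statistical physics, they locate a *collapse time* after which a single training point dominates the denoiser.

These results leave open how closely two nonlinear models agree on general high-dimensional data. There are two obstacles.

- *Error amplification.* At the collapse time, the worst-case Grönwall factor of the ODE is at least of order $n$, which overwhelms the statistical error.
- *The regime after collapse.* The empirical score then ceases to approximate the population score. Perturbation theory no longer applies, yet this is when the output is selected.

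We ask:

> *For an arbitrary high-dimensional distribution, how far apart are the outputs of two independently trained models, and how well can any method learn the noise-to-data map?*

### 1.2 This paper

We answer both questions, with exact leading constants, for data of constant norm. The answers depend on $P$ through one nonincreasing function $D_P$, the denoising error viewed as a function of acquired information. If $P_n$ and $P_n'$ are independent empirical distributions, then

$$
\mathbb E|T_{P_n}(z)-T_{P_n'}(z)|^2\approx 2D_P(\log n).
$$

The approximation allows a vanishing relative shift of $\log n$ and a vanishing additive error. At a typical seed, the output has the mean and total variance of a draw from the population posterior. That posterior is taken where the population flow has expanded volume by a factor of about $n$. Stopping the empirical flow just before this point gives an optimal estimator of $T_P$.

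We assume no density, smoothness, independence of coordinates, or relation between $n$ and the dimension.

### 1.3 Other related work

**Stability of the flow.** Chewi, Pooladian and Zhang (2025) and Chewi, Eichinger and Pooladian (2026) prove stability of $T_P$ when one target is regular. We use the fact that the rescaled flow never contracts distances, which appears in Klartag and Putterman (2023). Theis et al. (2022) compare the reconstruction errors of the flow and of posterior sampling, a question related to our Lemma 2.

**Kernel scores.** Cai and Li (2025) control a Gaussian kernel score and its Jacobian together, through the kernel moments of order zero, one and two. They also switch the score off smoothly where data are scarce. We use the same moments in Proposition 2, and a smooth cutoff in our estimator. Biroli and Mézard (2024) analyze kernel estimators with exponentially many samples.

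**Information theory.** Our truncation of likelihood ratios is the soft-covering argument (Han and Verdú, 1993; Chatterjee and Diaconis, 2018). Selecting a codeword at random according to its likelihood is known to simulate a posterior draw (Song, Cuff and Poor, 2016). Here the selection is made by a deterministic flow that is given no target noise level. We also use standard identities of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022).

### 1.4 Notation and organization

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max\{x,0\}$. The constant $C$, and the constants in $\lesssim$ and $O(\cdot)$, are universal. The seed $z\sim\mathcal N(0,I_d)$ is independent of the training data.

Section 2 formulates the problem, Section 3 states the results, and Section 4 gives the analysis. Section 5 discusses limitations. The appendices contain the remaining proofs.

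## 2 Problem formulation

### 2.1 Preliminaries

**Probability flow ODE.** Let $X\sim P$ be bounded and let $Z\sim\mathcal N(0,I_d)$ be independent of $X$. We index time by the inverse noise level $s=1/\sigma$. The flow is

$$
\frac{dy_s}{ds}=\mathbb E[X\mid sX+Z=y_s],\qquad y_0=z. \tag{1}
$$

The substitution $x_\sigma=\sigma y_{1/\sigma}$ gives the usual variance-exploding form. By the continuity equation, $y_s$ has the law of $sX+Z$.

**Noise-to-data map.** With $\zeta_s=\mathbb E[Z\mid sX+Z=y_s]$, we have

$$
\frac{d}{ds}\frac{y_s}{s}=-\frac{\zeta_s}{s^2}. \tag{2}
$$

Since $\mathbb E|\zeta_s|\le\sqrt d$, the limit $T_P(z)=\lim_{s\to\infty}y_s/s$ exists almost surely. Its law is $P$.

**Empirical model.** Let $P_n$ be the empirical law of i.i.d. points $X_1,\dots,X_n\sim P$. The unrestricted minimizer of the empirical denoising loss is the denoiser of $P_n$. The resulting model is $T_{P_n}$, and it almost surely outputs a training point.

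### 2.2 Assumptions

**Assumption 1 (Constant norm).** $P$ is supported on the unit sphere of $\mathbb R^d$.

After rescaling, this covers all distributions of binary vectors, one-hot token sequences and normalized embeddings. Define

$$
\Lambda(\theta)=\log\int e^{\theta\cdot x}P(dx),\qquad m=\nabla\Lambda,\qquad A=\nabla^2\Lambda,\qquad v=\operatorname{tr}A=1-|m|^2 .
$$

Given $sX+Z=y$, the posterior of $X$ has mean $m(\theta)$ and covariance $A(\theta)$, where $\theta=sy$. Its log-density with respect to $P$ is

$$
\iota(x,\theta)=\theta\cdot x-\Lambda(\theta).
$$

**Definition 1 (Information–error curve).** Let $\Theta_t=tX+B_t$, where $B$ is an independent Brownian motion. Set

$$
\mathcal J_t=\frac12\int_0^t v(\Theta_r)\,dr,\qquad \tau_\ell=\inf\{t:\mathcal J_t\ge\ell\},\qquad D_P(\ell)=\mathbb E\,v(\Theta_{\tau_\ell}),
$$

with the convention $v(\Theta_\infty)=0$.

The mean of $\mathcal J_t$ is the mutual information between $X$ and $\Theta_t$ (Guo, Shamai and Verdú, 2005). Thus $D_P(\ell)$ is the minimum mean squared error once $\ell$ nats have been acquired.

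## 3 Results

### 3.1 Algorithm

**Parameters.** Put

$$
L=\log n,\qquad \delta=L^{-1/50},\qquad \varepsilon=\delta^4,\qquad S=\sqrt{L/\delta}.
$$

Let $g_-$ and $g_+$ be the symmetric triangular probability densities on $[(1-3\varepsilon)L,(1-2\varepsilon)L]$ and $[(1+2\varepsilon)L,(1+3\varepsilon)L]$, respectively. Throughout, $n$ exceeds a universal constant.

**Smooth stopping.** For a law $Q$ on the sphere, let $y_s^Q$ solve (1) and write $\theta_s^Q=sy_s^Q$. Liouville's formula gives

$$
J_s^Q:=\int_0^s r\,v_Q(\theta_r^Q)\,dr=\log\det\nabla_z y_s^Q .
$$

Define a probability density on $[0,S]$ by

$$
\omega_s^Q=g_-(J_s^Q)\,s\,v_Q(\theta_s^Q)+\frac{2s}{S^2}\int_{J_S^Q}^\infty g_-(\ell)\,d\ell . \tag{3}
$$

The first term selects times at which the log-determinant is just below $\log n$. The second handles trajectories that have not reached that level by time $S$. Set

$$
M_Q(z)=\int_0^S\omega_s^Q\,m_Q(\theta_s^Q)\,ds,\qquad V_Q(z)=\int_0^S\omega_s^Q\,v_Q(\theta_s^Q)\,ds .
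$$

**Estimator.** Our estimator of $T_P$ is $\widehat T=M_{P_n}$. It uses only the training data.

### 3.2 Theoretical guarantees

Write $D_-=D_P((1-\delta)\log n)$ and $D_+=D_P((1+\delta)\log n)$. Let

$$
\overline T(z)=\mathbb E[T_{P_n}(z)\mid z],\qquad \operatorname{Var}_n(z)=\mathbb E\big[|T_{P_n}(z)-\overline T(z)|^2\mid z\big].
$$

**Theorem 1 (Reproducibility).** *Under Assumption 1, independent empirical laws $P_n,P_n'$ satisfy*

$$
2D_+-C\delta\;\le\;\mathbb E|T_{P_n}(z)-T_{P_n'}(z)|^2\;\le\;2D_-+C\delta .
$$

*Moreover, both $\mathbb E|\overline T-M_P|^2$ and $\mathbb E|\operatorname{Var}_n-V_P|$ are at most $D_--D_++C\delta$.*

**Theorem 2 (Optimal estimation).** *Suppose Assumption 1 holds.*

*(a) We have $\mathbb E|\widehat T(z)-T_P(z)|^2\le D_-+C\delta$.*

*(b) Let the unknown distribution $Q$ be the empirical law of $N=\lceil n\log n\rceil$ i.i.d. points from $P$. Every estimator $\widetilde T$ based on $n$ i.i.d. samples from $Q$, even one that knows $P$, satisfies*

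$$
\mathbb E|\widetilde T(z)-T_Q(z)|^2\ge D_P((1+2\delta)\log n)-C\delta .
$$

*Under the same prior on $Q$, the risk of $\widehat T$ is at most $D_-+C\delta$.*

**Corollary 1 (Minimax risk).** *Uniformly in $d$, with the supremum over all laws on the unit sphere,*

$$
\inf_{\widetilde T}\sup_P\mathbb E|\widetilde T(z)-T_P(z)|^2=n^{-2/d}+O(\delta).
$$

Several consequences are worth recording.

- *Matching bounds for each distribution.* The function $D_P$ is monotone with values in $[0,1]$. Hence the average of $D_--D_+$ over $\log n\in[L,2L]$ is $O(\delta)$. The two sides of Theorem 1 can differ substantially only near a sharp drop of $D_P$.

- *The exponent of the sample complexity.* Up to the stated remainders, two models agree to mean squared distance $2\eta$ exactly when $\log n$ exceeds the information needed to denoise to error $\eta$.

- *Ensembles recover the population denoiser.* Each model returns one of its own training points. Nevertheless, the average output over training sets approximates the population quantity $M_P(z)$. The function $V_P$ tells which seeds are reproducible.

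- *An explicit example.* Let $P$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $(\log n)/d\to\rho\in(0,\log2)$. Write $I(\gamma)$ and $\operatorname{mmse}(\gamma)$ for the mutual information and error of the scalar binary Gaussian channel. The law of large numbers gives $\mathcal J_{\gamma d}/d\to I(\gamma)$ and $v(\Theta_{\gamma d})\to\operatorname{mmse}(\gamma)$. The mean squared distance between the two outputs therefore converges to $2\operatorname{mmse}(I^{-1}(\rho))$.

## 4 Analysis

The proof has three steps. The endpoint of any flow lies within about one posterior standard deviation of its current denoiser. The empirical flow follows the population flow until almost $\log n$ nats are spent. Finally, the variance that remains at that point cannot be predicted from the seed.

### 4.1 Preparation

**Parameter relations.** Put $\alpha=L^{-1/8}$. Our choices give

$$
\frac{S^2}{\varepsilon L}=\delta^{-5},\qquad \frac{S^{3/2}}{\varepsilon L}\le\alpha,\qquad \delta^{-5}\alpha\le\delta . \tag{4}
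$$

The densities $g_\pm$ are bounded by $2/(\varepsilon L)$ and are $4/(\varepsilon L)^2$-Lipschitz. In particular, $\omega_s^Q\lesssim s/(\varepsilon L)$.

**Filtering identities.** In its own filtration, $\Theta$ solves $d\Theta_t=m(\Theta_t)dt+dW_t$ for a Brownian motion $W$. The posterior mean is a martingale, and Itô's formula gives

$$
dm=A\,dW,\qquad dv=-\|A\|_F^2\,dt-2m^\top A\,dW,\qquad d\Lambda=(1-v/2)\,dt+m\cdot dW . \tag{5}
$$

Thus $v(\Theta_t)$ is a bounded supermartingale. It tends to zero because $\Theta_t/t\to X$. Optional stopping shows that $D_P$ is nonincreasing.

Let $a_s=(\mathbb E\|A(\Theta_{s^2})\|_F^2)^{1/2}$. By (5), $\int_0^\infty 2sa_s^2\,ds\le1$. Hölder's inequality then yields

$$
\int_0^S sa_s\,ds\le S,\qquad \int_0^S s\sqrt{a_s}\,ds\le S^{3/2}. \tag{6}
$$

For $t\le S^2$, optional stopping gives $\mathbb E[v(\Theta_{\tau_\ell});\tau_\ell>S^2]\le\mathbb E[v(\Theta_t);\tau_\ell>t]$. Integrating over $t\in[0,S^2]$, we obtain

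$$
\mathbb E[v(\Theta_{\tau_\ell});\tau_\ell>S^2]\le 2\ell/S^2 . \tag{7}
$$

If $\theta=s^2X+sZ$, then $\theta\cdot X-s^2\sim\mathcal N(0,s^2)$. Together with Jensen's inequality, this gives

$$
\mathbb E|\theta\cdot X-s^2|\le s,\qquad \mathbb E|\theta\cdot m(\theta)-s^2|\le s . \tag{8}
$$

**Planting.** Write $y_s,\theta_s,J_s$ for the population flow. Hats denote the corresponding objects for the empirical law, started from the same seed.

Fix $s$. Given the data and the seed, draw an index $I$ with probabilities proportional to $e^{\widehat\theta_s\cdot X_i}$, and put $X=X_I$. By Bayes' rule, the same joint law of the data, $I$ and $\widehat y_s$ arises by choosing $I$ uniformly and setting $\widehat y_s=sX_I+Z$. Consequently:

- $(X,\widehat\theta_s)$ has the law of $(X,\Theta_{s^2})$.
- Given $(I,X,\widehat\theta_s)$, the other training points are i.i.d. from $P$.

**A common information clock.** Define $H_s(\theta)=s^2-\Lambda(\theta)$. For any path $\vartheta$, define $K_s[\vartheta]=\int_0^s r\,v(\vartheta_r)\,dr$. Both quantities use the population law. In particular, $K_s[\theta]=J_s$.

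**Lemma 1.** *Let $\vartheta_s$ be any of $\Theta_{s^2}$, $\theta_s$ and $\widehat\theta_s$. These paths have the same one-time marginals, and*

$$
\mathbb E\sup_{s\le S}|H_s(\vartheta_s)-K_s[\vartheta]|\lesssim S^{3/2},\qquad
\mathbb E\int_0^S s\,\big|g_\pm(H_s(\vartheta_s))-g_\pm(K_s[\vartheta])\big|\,ds\lesssim\delta . \tag{9}
$$

The proof is in Appendix B.1. This lemma lets us compare stopped quantities along different paths using only their marginals.

### 4.2 Step 1: Distance from the denoiser to the endpoint

**Lemma 2.** *For any law $Q$ on the sphere, let*

$$
r_s^Q=\big(|T_Q(z)-m_Q(\theta_s^Q)|^2-v_Q(\theta_s^Q)\big)_+ .
$$

*Then $\int_0^S s\,\mathbb E r_s^Q\,ds\lesssim S$.*

The proof, in Appendix B.2, combines non-expansiveness of the inverse flow with Gaussian integration by parts. Averaging over the stopping rule gives the next result, proved in Appendix A.1.

**Proposition 1.** *For any law $Q$ on the sphere,*

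$$
\mathbb E\big(|T_Q-M_Q|^2-V_Q\big)_+\lesssim\delta,\qquad \Big|\mathbb EV_Q-\int g_-(\ell)D_Q(\ell)\,d\ell\Big|\lesssim\delta .
$$

### 4.3 Step 2: Tracking until collapse

Let $s_*$ be the smaller of $S$ and the first time at which $J_s=(1-\varepsilon)L$. It depends only on the seed.

**Proposition 2.** *Let the empirical law have $N\ge n$ points, with all parameters still defined from $n$. With probability at least $1-C\alpha$,*

$$
\sup_{s\le S}|H_s(\theta_s)-J_s|\le\frac{\varepsilon L}{4},\qquad \int_0^{s_*}|\widehat m(\widehat\theta_s)-m(\theta_s)|\,ds\le S^{-3}. \tag{10}
$$

*Moreover, $\mathbb E|M_{P_N}-M_P|+\mathbb E|V_{P_N}-V_P|\lesssim\delta$.*

The proof is in Appendix A.2. Along a typical trajectory, errors are amplified by at most $\exp(L^{0.64})$. The errors in the denoiser and its Jacobian are of size $\exp(-L^{0.82}/C)$.

### 4.4 Step 3: Unpredictability after collapse

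**Proposition 3.** *Let $0\le k\le\alpha n$. If $M$ is a function of the seed, of $X_1,\dots,X_k$, and of independent randomness, then*

$$
\mathbb E|T_{P_n}(z)-M|^2\ge D_+-C\delta .
$$

The proof is in Appendix A.3. Choosing one of $n$ points supplies at most $\log n$ nats, and the trajectory has used all of them by the time it collapses. A predictor that beat the posterior variance would need more.

### 4.5 Proof of Theorems 1 and 2

All the maps $T_Q$ and $M_Q$ take values in the unit ball. Replacing one argument of a squared distance therefore changes it by at most four times the displacement. Also, $\int g_-D_P\le D_-$.

- *Theorem 1.* Apply Proposition 1 to $P_n$, conditionally on the data, and then apply Proposition 2. This gives $\mathbb E(|T_{P_n}-M_P|^2-V_P)_+\lesssim\delta$. Conditioning on $z$, we get
$$
\mathbb E\big(\operatorname{Var}_n+|\overline T-M_P|^2-V_P\big)_+\lesssim\delta .
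$$
Proposition 1 gives $\mathbb EV_P\le D_-+C\delta$. Proposition 3, with $k=0$ and $M=\overline T$, gives $\mathbb E\operatorname{Var}_n\ge D_+-C\delta$. All claims follow from these three bounds, the identity $\mathbb E|T_{P_n}-T_{P_n'}|^2=2\mathbb E\operatorname{Var}_n$, and $|x|=2x_+-x$.

- *Theorem 2, upper bounds.* Propositions 1 and 2 give $\mathbb E|M_{P_n}-T_P|^2\le\mathbb EV_P+C\delta$, which proves (a). Apply this inequality with $Q=P_N$ in place of $P$ and average over $Q$. The risk is at most $\mathbb EV_{P_N}+C\delta$. By Proposition 2, this is at most $D_-+C\delta$.

- *Theorem 2, lower bound.* The estimator sees at most $n$ of the $N$ points defining $Q$. Condition on the sampled indices and relabel, so that the observed points are among the first $n$. Apply Proposition 3 with sample size $N$ and $k=n$. This is permitted because $n/N\le(\log N)^{-1/8}$. Finally, $(1+\delta)\log N\le(1+2\delta)L$. ∎

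## 5 Discussion

One curve determines both the disagreement between empirical diffusion models and the best attainable accuracy for the noise-to-data map. The results have three limitations.

First, the remainder $(\log n)^{-1/50}$ is not optimized. The theorems are asymptotic, and they are sharp when the limiting error is positive, as when $d$ is at least of order $\log n$. Second, constant norm is used to read the acquired information from the current state. We do not treat varying norms. Third, Theorem 1 concerns the unrestricted empirical minimizer. A network whose inductive bias suits a particular $P$ can do better on that $P$, although Theorem 2(b) still applies to it.

It would also be interesting to find the corresponding law for training sets that partly overlap.

## A Proof of propositions and corollary

### A.1 Analysis of the stopping rule (proof of Proposition 1)

We drop $Q$ from the notation. Since $\omega$ is a probability density, Jensen's inequality and Lemma 2 give

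$$
\mathbb E(|T-M|^2-V)_+\le\mathbb E\int_0^S\omega_sr_s\,ds\lesssim\frac{S}{\varepsilon L}\lesssim\delta .
$$

The second term of (3) contributes at most $(2J_S/S^2)\mathbf 1\{J_S\le L\}\le2\delta$ to $V$. The first term has expected contribution

$$
\mathbb E\int_0^S g_-(J_s)\,s\,v(\theta_s)^2\,ds .
$$

By (9), replacing $J_s$ with $H_s(\theta_s)$ costs $O(\delta)$. The integrand then depends only on $(s,\theta_s)$, so we may replace $\theta_s$ with $\Theta_{s^2}$. Apply (9) again and change variables to $\ell=\mathcal J_{s^2}$. The result is

$$
\int g_-(\ell)\,\mathbb E[v(\Theta_{\tau_\ell});\tau_\ell\le S^2]\,d\ell+O(\delta).
$$

By (7), removing the restriction $\tau_\ell\le S^2$ costs $O(\delta)$. ∎

### A.2 Analysis of tracking (proof of Proposition 2)

Let $\mathcal C$ be the first event in (10). It depends only on $z$. By (4), (9) and Markov's inequality, $\mathbb P(\mathcal C^c)\lesssim\alpha$.

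**Step 1: Denoiser and Jacobian errors.** Let $f(x)=(1,x,xx^\top)$, viewed as a Euclidean vector of norm $\sqrt3$. Set

$$
e_s=\Big|\frac1N\sum_{i=1}^N e^{\iota(X_i,\theta_s)}f(X_i)-\int e^{\iota(x,\theta_s)}f(x)P(dx)\Big| .
$$

Then

$$
|\widehat m(\theta_s)-m(\theta_s)|+\|\widehat A(\theta_s)-A(\theta_s)\|_F\lesssim e_s . \tag{11}
$$

Indeed, if $e_s\le1/2$, the empirical normalizing constant is at least $1/2$ and we may divide by it. Otherwise, (11) holds because its left side is at most $4$.

Fix $z\in\mathcal C$ and $s\le s_*$. Let $U=\{x:\theta_s\cdot x\le s^2+\varepsilon L/4\}$, and let $b_s$ be the posterior probability of $U^c$. On $U$,

$$
\iota(x,\theta_s)\le H_s(\theta_s)+\varepsilon L/4\le(1-\varepsilon/2)L .
$$

The part of the empirical average coming from $U$ therefore has total variance at most $3n^{-\varepsilon/2}$. Bounding the other part by its first moment gives

$$
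\mathbb E[e_s\mid z]\lesssim n^{-\varepsilon/4}+b_s .
$$

Averaging over all seeds, $\mathbb Eb_s=\mathbb P(sZ\cdot X>\varepsilon L/4)\le\exp(-\varepsilon^2\delta L/32)$. Since $\varepsilon^2\delta L=L^{0.82}$, Markov's inequality and (6) show that, with probability at least $1-C\alpha$, the event $\mathcal C$ holds and

$$
\int_0^{s_*}e_s\,ds\le\frac S\alpha e^{-L^{0.82}/32},\qquad \int_0^S s\|A(\theta_s)\|_F\,ds\le\frac S\alpha=L^{0.635}. \tag{12}
$$

**Step 2: Propagation.** Let $u_s=\int_0^s|\widehat m(\widehat\theta_r)-m(\theta_r)|\,dr$, so that $|\widehat\theta_s-\theta_s|\le su_s$. The third derivative of $\widehat\Lambda$ is a centered third moment and has operator norm at most $8$. As long as $u_s\le S^{-3}$, Taylor expansion of $\widehat m$ at $\theta_s$ and (11) give

$$
u_s'\le Ce_s+\big(s\|A(\theta_s)\|_F+4/S\big)u_s .
$$

By Grönwall's inequality and (12), for such $s\le s_*$,

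$$
u_s\lesssim (S/\alpha)\exp\big(L^{0.635}-L^{0.82}/32\big).
$$

For large $n$ this is less than $S^{-3}/2$. By continuity, $u$ cannot reach $S^{-3}$ before time $s_*$. This proves (10).

**Step 3: The stopped quantities.** Suppose (10) holds. Since $v=1-|m|^2$,

$$
\int_0^{s_*}s\,|\widehat v(\widehat\theta_s)-v(\theta_s)|\,ds\le2S^{-2}.
$$

In particular, $|\widehat J_s-J_s|\le2S^{-2}$ on $[0,s_*]$.

If $s_*<S$, both clocks have passed the support of $g_-$ by time $s_*$. Both weights then vanish after $s_*$, and both second terms in (3) are zero. If $s_*=S$, the comparison holds on the whole interval. In either case, the bounds on $g_-$ give $\int_0^S|\widehat\omega_s-\omega_s|\,ds\lesssim1/(\varepsilon L)$.

Together with (10) and $\omega_s\lesssim S/(\varepsilon L)$, this yields $|M_{P_N}-M_P|+|V_{P_N}-V_P|\lesssim\delta$. The complementary event contributes $O(\alpha)$ to the expectation. ∎

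### A.3 Analysis after collapse (proof of Proposition 3)

Projecting onto the unit ball, we may assume $|M|\le1$. Put $\Delta=\delta L$, and define

$$
\phi(\theta)=\frac1\Delta\int_0^\Delta\mathbb E[v(\Theta_{t+r})\mid\Theta_t=\theta]\,dr,\qquad
w_s(\theta)=g_+(H_s(\theta))\,s\,v(\theta)\,\mathbf 1\{v(\theta)\ge\delta\}.
$$

The function $\phi$ does not depend on $t$, and $0\le\phi\le v$. We bound

$$
F=\int_0^S\mathbb E\big[w_s(\widehat\theta_s)\phi(\widehat\theta_s)\big]\,ds
$$

from both sides.

**Step 1: A lower bound on $F$.** Replace $\widehat\theta_s$ with $\Theta_{s^2}$, apply (9), and change variables as in Appendix A.1. This gives

$$
F\ge\int g_+(\ell)\,\mathbb E\big[\phi(\Theta_{\tau_\ell});\ \tau_\ell\le S^2,\ v(\Theta_{\tau_\ell})\ge\delta\big]\,d\ell-C\delta .
$$

By $\phi\le v$ and (7), replacing the two restrictions with $\tau_\ell<\infty$ costs $O(\delta)$. Since $v\le1$, we have $\tau_\ell+\Delta\le\tau_{\ell+\Delta/2}$. The strong Markov property and optional stopping now give

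$$
F\ge\int g_+(\ell)D_P(\ell+\Delta/2)\,d\ell-C\delta\ge D_+-C\delta . \tag{13}
$$

**Step 2: An additional observation.** Fix $s\in(0,S]$, and draw $X=X_I$ by the planting rule. Let $G\sim\mathcal N(0,\Delta I_d)$ be independent of everything else. Write $\mu=m(\widehat\theta_s)$ and

$$
\Gamma=\iota(X,\widehat\theta_s+\Delta X+G)-\iota(X,\widehat\theta_s).
$$

Planting and the last identity in (5) give the first relation below. Convexity of $\Lambda$ gives the second.

$$
\mathbb E[\Gamma\mid\widehat\theta_s]=\frac\Delta2\phi(\widehat\theta_s),\qquad \Gamma\le2\Delta+|G\cdot(X-\mu)| . \tag{14}
$$

For $i>k$, use the *population* trajectory to define

$$
\Xi_i=\iota(X_i,\theta_s+\Delta X_i+G)-\frac\Delta2|X_i-M|^2-G\cdot(X_i-M).
$$

The point $X_i$ is independent of $(\theta_s,M,G)$. The last two terms form the log-likelihood ratio of $\mathcal N(\Delta M,\Delta I_d)$ to $\mathcal N(\Delta X_i,\Delta I_d)$, evaluated at $\Delta X_i+G$. Changing measure gives

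$$
\mathbb Ee^{\Xi_i}=\mathbb E\int e^{\iota(x,\theta_s+\Delta M+G)}P(dx)=1 . \tag{15}
$$

Let $\mathcal E_s$ be the event that (10) holds, that $I>k$, and that

$$
\max_{i>k}\Xi_i\le(1+\varepsilon)L,\qquad |\widehat\theta_s\cdot X-s^2|\le\varepsilon L,\qquad |\widehat\theta_s\cdot\mu-s^2|\le\varepsilon L .
$$

Proposition 2, uniformity of $I$, (15) and (8) imply $\mathbb P(\mathcal E_s^c)\lesssim\alpha$.

**Step 3: The trajectories are still close.** Suppose that $\mathcal E_s$ holds and $w_s(\widehat\theta_s)>0$. We claim that

$$
|\widehat\theta_s-\theta_s|\lesssim\delta\Delta . \tag{16}
$$

For $s\le s_*$, this follows from (10). Otherwise, put $r=s_*<s$. Then $J_r=(1-\varepsilon)L$, so $r^2\ge 2J_r\ge L$. Since $\Lambda$ is 1-Lipschitz, (10) gives $H_r(\widehat\theta_r)\ge(1-2\varepsilon)L$.

The path $\widehat y$ has speed at most one, and $\mu\cdot\widehat y_s\le s+\varepsilon L/s$. Therefore

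$$
\mu\cdot(\widehat\theta_r-\widehat\theta_s)\ge-(s-r)s-\varepsilon L-r(s-r)|\mu| .
$$

Convexity of $\Lambda$ at $\widehat\theta_s$ now gives

$$
H_r(\widehat\theta_r)\le H_s(\widehat\theta_s)+\varepsilon L-r(s-r)(1-|\mu|).
$$

Because $w_s(\widehat\theta_s)>0$, we have $H_s(\widehat\theta_s)\le(1+3\varepsilon)L$ and $1-|\mu|\ge\delta/2$. Hence $s-r\le12\varepsilon\sqrt L/\delta$. It follows that

$$
|\widehat\theta_s-\theta_s|\le S\big(S^{-3}+2(s-r)\big)\lesssim\delta^{5/2}L,
$$

which proves (16).

On the same event, $\iota(X,\widehat\theta_s)\ge H_s(\widehat\theta_s)-\varepsilon L\ge(1+\varepsilon)L\ge\Xi_I$. The function $\iota(X,\cdot)$ is 2-Lipschitz, so (16) yields

$$
\frac{2\Gamma}{\Delta}\le|X-M|^2+\frac2\Delta|G\cdot(X-M)|+C\delta . \tag{17}
$$

**Step 4: The planted point is close to the output.** Let $\mathcal L_s=\{\iota(X,\widehat\theta_s)\ge(1+\varepsilon)L\}$. By planting, the sum $\sum_{j\ne I}e^{\iota(X_j,\widehat\theta_s)}$ has mean $n-1$ given $(I,X,\widehat\theta_s)$. On $\mathcal L_s$, the empirical posterior mass of the other indices thus has conditional mean at most $n^{-\varepsilon}$. Hence

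$$
\mathbb E\big[|X-\widehat m(\widehat\theta_s)|;\mathcal L_s\big]\le2n^{-\varepsilon}.
$$

Also, $\widehat v(\widehat\theta_s)\le2|X-\widehat m(\widehat\theta_s)|$. The definition of $r_s^{P_n}$ therefore gives

$$
|X-T_{P_n}|^2\le8|X-\widehat m(\widehat\theta_s)|+2r_s^{P_n}. \tag{18}
$$

**Step 5: An upper bound on $F$.** We have

$$
|X-M|^2\le|T_{P_n}-M|^2+\delta+\frac4\delta|X-T_{P_n}|^2 .
$$

Use (17) on $\mathcal E_s$ and the second part of (14) on its complement. Whenever $w_s(\widehat\theta_s)>0$, we obtain

$$
\frac{2\Gamma}{\Delta}\le|T_{P_n}-M|^2+C\delta+E_s,
$$

where

$$
E_s=4\cdot\mathbf 1_{\mathcal E_s^c}+\frac2\Delta\big(|G\cdot(X-M)|+|G\cdot(X-\mu)|\big)+\frac4\delta|X-T_{P_n}|^2\mathbf 1_{\mathcal L_s}.
$$

By Steps 2 and 4,

$$
\mathbb EE_s\lesssim\alpha+\Delta^{-1/2}+\delta^{-1}\big(n^{-\varepsilon}+\mathbb Er_s^{P_n}\big)\lesssim\alpha+\delta^{-1}\mathbb Er_s^{P_n}.
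$$

Since $w_s\lesssim s/(\varepsilon L)$, Lemma 2 and (4) give

$$
\int_0^S\mathbb E[w_s(\widehat\theta_s)E_s]\,ds\lesssim\delta^{-5}\alpha+\frac{S}{\delta\varepsilon L}\lesssim\delta .
$$

Finally, $\int_0^S g_+(K_s[\widehat\theta])\,s\,v(\widehat\theta_s)\,ds\le1$, so (9) implies

$$
\mathbb E\Big(\int_0^S w_s(\widehat\theta_s)\,ds-1\Big)_+\lesssim\delta .
$$

Combining these bounds with the first part of (14) gives $F\le\mathbb E|T_{P_n}-M|^2+C\delta$. Comparison with (13) finishes the proof. ∎

### A.4 Analysis of the minimax risk (proof of Corollary 1)

**Upper bound.** Since $\|A\|_F^2\ge v^2/d$, (5) shows that $v(\Theta_t)e^{2\mathcal J_t/d}$ is a nonnegative supermartingale. Hence $D_P(\ell)\le e^{-2\ell/d}$. Theorem 2(a) bounds the risk by $n^{-2(1-\delta)/d}+C\delta=n^{-2/d}+O(\delta)$.

**Lower bound.** We may assume $d>\sqrt L$, since otherwise $n^{-2/d}\lesssim\delta$. Use the prior of Theorem 2(b) with $P$ uniform on the sphere.

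For a unit vector $u$, the variable $(X\cdot u)^2$ has law $\mathrm{Beta}(\frac12,\frac{d-1}2)$. This law is stochastically dominated by $\mathrm{Beta}(1,\frac{d-1}2)$, so

$$
\mathbb P\big(1-(X\cdot u)^2<h\big)\le h^{(d-1)/2}.
$$

Take $h=(NL)^{-2/(d-1)}$. The unobserved points are independent of $\widetilde T(z)$. With probability at least $1-1/L$, all of them have squared distance at least $h$ from a line through the origin containing $\widetilde T(z)$.

Given $Q$ and the sample, $T_Q(z)$ has law $Q$. It is therefore an unobserved point with probability at least $1-1/L$. The Bayes risk is at least $(1-2/L)h$, and $h=n^{-2(1+O(\delta))/d}=n^{-2/d}-O(\delta)$. ∎

## B Proof of lemmas

### B.1 Proof of Lemma 1

Equality of the marginals follows from (1) and planting.

For the observation process, (5) gives

$$
H_s(\Theta_{s^2})-\mathcal J_{s^2}=-\int_0^{s^2}m\cdot dW .
$$

Its expected supremum over $s\le S$ is $O(S)$ by Doob's inequality.

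For the empirical flow, write $\mu=m(\widehat\theta_s)$. Since $\widehat\theta_s'=\widehat y_s+s\widehat m(\widehat\theta_s)$,

$$
\frac d{ds}H_s(\widehat\theta_s)=s\,v(\widehat\theta_s)+(s-\mu\cdot\widehat y_s)-s\,\mu\cdot\big(\widehat m(\widehat\theta_s)-\mu\big).
$$

By (8), the second term has mean absolute value at most one. Given the data and the seed, $\widehat m(\widehat\theta_s)$ is the conditional mean of the planted point $X$. Hence

$$
\mathbb E\big|\mu\cdot(\widehat m(\widehat\theta_s)-\mu)\big|\le\mathbb E|\mu\cdot(X-\mu)|\le\big(\mathbb E\,\mu^\top A(\widehat\theta_s)\mu\big)^{1/2}\le\sqrt{a_s}.
$$

Integrating and using $H_0(0)=0$ and (6) proves the first bound in (9). The same calculation applies to the population flow, without the third term.

For the second bound, the Lipschitz property of $g_\pm$ gives an upper bound of order $S^2S^{3/2}/(\varepsilon L)^2$. This is at most $\delta$ by (4). ∎

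### B.2 Proof of Lemma 2

Drop $Q$ from the notation, and write $m_s=m(\theta_s)$ and $v_s=v(\theta_s)$. The field $y\mapsto m(sy)$ is the gradient of a convex function. Distances between solutions of (1) are therefore nondecreasing. For $t\ge s$, the smooth inverse flow $\Psi:y_t\mapsto y_s$ is thus 1-Lipschitz.

Define $u(y)=m(s\Psi(y))$. At $y=y_t$, we have $u=m_s$ and $\nabla u=sA(\theta_s)\nabla\Psi$. Since $A$ is positive semidefinite,

$$
\operatorname{div}u\le sv_s,\qquad \|\nabla u\|_F\le s\|A(\theta_s)\|_F .
$$

Let $Y=tX+Z$. Gaussian integration by parts, conditionally on $X$, gives

$$
\mathbb E\big(u(Y)\cdot Z-\operatorname{div}u(Y)\big)^2=\mathbb E|u(Y)|^2+\mathbb E\operatorname{tr}\big((\nabla u(Y))^2\big)\le1+s^2a_s^2 .
$$

Now condition on $Y$, which has the law of $y_t$. Jensen's inequality yields

$$
\mathbb E(m_s\cdot\zeta_t-sv_s)_+\le1+sa_s . \tag{19}
$$

By (2),

$$
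m_s\cdot T=\frac{m_s\cdot y_s}{s}-\int_s^\infty\frac{m_s\cdot\zeta_t}{t^2}\,dt\ge1-v_s-R_s,
$$

where

$$
R_s=\frac{|m_s\cdot y_s-s|}{s}+\int_s^\infty\frac{(m_s\cdot\zeta_t-sv_s)_+}{t^2}\,dt .
$$

Bounds (8) and (19) give $\mathbb ER_s\le2/s+a_s$. Since $|T|=1$ and $|m_s|^2=1-v_s$,

$$
|T-m_s|^2=2-v_s-2m_s\cdot T\le v_s+2R_s .
$$

Thus $r_s\le2R_s$, and (6) gives $\int_0^S s\,\mathbb Er_s\,ds\lesssim S$. ∎
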